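\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Lower bounds for transfer learning by shadow projection]{Lower Bounds for Transfer Learning by Shadow Projection and the Cost of Unpaired Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how far the guarantees of Kim \cite{Kim} for transfer learning by shadow projection can be improved. The target regression function is $G=T_2\circ F\circ T_1^{-1}$, where $T_1,T_2$ are Brenier maps, and target covariates and responses are sampled separately. We assume that $F$ is $1$-Lipschitz, that the marginals are absolutely continuous and supported in unit balls, with no bounds on their densities, and that the potentials are $1$-smooth and $\kappa^{-1}$-strongly convex with $\kappa$ large. In covariate dimension $d\ge5$, we show that $n$ covariate samples contribute $\min\{1,\sqrt\kappa\,n^{-1/d}\}$ to the minimax $L^2$ risk, up to a factor $O(\log\kappa)$. For $d=3,4$, we identify the exponents of $\kappa$ and $n$ as $1/2$ and $-1/4$.

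As an application, we measure the value of pairing. For $d\ge3$, the minimax risk from $n$ paired target observations, without source data, is of order $\min\{1,(\kappa^{(d-1)/2}/n)^{1/d}\}$. Thus, for $d\ge5$, losing the pairing multiplies the required sample size by $\sqrt\kappa$, up to a power of $\log\kappa$, although the model has no noise. The main lower bound hides the direction of a cyclic shift in the parities of many small perturbations.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we prove lower bounds for transfer learning by the \emph{shadow}, the projection of a joint law onto a set of couplings due to Eckstein and Nutz \cite{EN}. Kim \cite{Kim} uses it to carry a noiseless regression function $F$ from a source population to a target population whose covariates and responses are never observed together. The resulting regression function is $G=T_2\circ F\circ T_1^{-1}$, where $T_1$ and $T_2$ are the Brenier maps between the corresponding marginals. That paper gives a consistency result for smooth Brenier potentials, and rates for potentials that are also strongly convex. The constant in the proof of the rates grows like $\kappa^{3/2}$, where $\kappa$ is the condition number of the potentials.

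We show that, for measures on unit balls with unrestricted densities and covariate dimension $d\ge3$, the correct exponent of $\kappa$ is $1/2$. We also show that the exponent of each of the three sample sizes in \cite{Kim} is optimal. For $d\ge2$, no uniform rate survives the removal of strong convexity.

The dependence on $\kappa$ reveals a cost of unpaired data that is otherwise invisible. For $d\ge5$ and fixed large $\kappa$, accuracy $\varepsilon$ takes about $\varepsilon^{-d}$ observations, whether or not they are paired. As $\kappa$ grows, the two sample sizes become
\[
\kappa^{(d-1)/2}\varepsilon^{-d}\quad\text{(paired)},\qquad\qquad \kappa^{d/2}\varepsilon^{-d}\quad\text{(unpaired)},
\]
the second up to a power of $\log\kappa$. The unpaired lower bound holds even if the source law and the target response law are known. In particular, it exceeds the metric entropy of the class of regression functions.

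H\"utter and Rigollet \cite{HR} prove minimax lower bounds for smooth Brenier maps with the regularity constants held fixed. The stability bounds of Manole, Balakrishnan, Niles-Weed and Wasserman \cite{MBNW} and of Balakrishnan and Manole \cite{BM} contain the factor $\sqrt\kappa$. Balakrishnan \cite{Bal} compares map estimation with distribution estimation up to this factor. He also shows that, without regularity, adversarial sources can keep the risk of map estimation bounded away from zero. To our knowledge, no earlier lower bound shows that the exponent $1/2$ of $\kappa$ is unavoidable for all estimators. Sample complexity bounds for related transfer models appear in \cite{CGTW}, and unlinked regression is studied in \cite{RW,SS}. The gap between paired and unpaired data found by Rigollet and Weed \cite{RW} comes from deconvolving noise, which is absent here.

Our main contribution is the construction in Section~\ref{sec:ring}. It uses the standard fact that a parity cannot be learned from a proper subset of its bits. Indistinguishable mixtures were used for a different transport problem, estimating the Wasserstein distance, by Niles-Weed and Rigollet \cite{NR}. Our low-dimensional construction borrows the idea of Whitney's example \cite{Whi} of a function that increases along a fractal arc. The unpaired upper bound is an application of the known semi-dual method \cite{HR,VV,DNP}, included to show that the lower bounds are nearly attained.

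\subsection{Notation}
\begin{itemize}
\item Covariates lie in $\R^{d_1}$ and responses in $\R^{d_2}$, with $1\le d_2\le d_1$. We also write $d=d_1$.
\item $\B$ is the closed Euclidean unit ball of the relevant space.
\item $\Phi_\kappa$ is the set of $\kappa^{-1}$-strongly convex functions on that space that are $1$-smooth, meaning that their gradients are $1$-Lipschitz.
\item $\mu^n$ is the empirical measure of $n$ independent draws from $\mu$.
\item $\mathcal N(\mathcal G,s)$ is the covering number of a function class $\mathcal G$ at radius $s$ in the supremum norm.
\item Unless stated otherwise, $c,C,\kappa_0$ and the constants in $\asymp$ are positive and depend only on the dimensions.
\end{itemize}

\subsection{Preliminaries: Convex Functions and Empirical Measures}
By Brenier's theorem \cite{Bre}, if $\rho$ is absolutely continuous and compactly supported and $\varphi\in\Phi_\kappa$, then $\nabla\varphi$ is the optimal map from $\rho$ to $(\nabla\varphi)_\#\rho$ for the quadratic cost. Its inverse is $\nabla\varphi^*$, where $\varphi^*$ is the convex conjugate. Put
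\[
r_k(n)=\begin{cases}n^{-1/4},&k<4,\\ n^{-1/4}\sqrt{\log(1+n)},&k=4,\\ n^{-1/k},&k>4.\end{cases}
\]

\begin{lemma}\label{lem:known}
Let $\mathcal L$ be the class of functions on $\B\subset\R^k$ that are $L$-Lipschitz and bounded by $L$, and let $\mathcal C$ consist of its convex members. The following hold with $C=C(k,L)$.
\begin{enumerate}
\item[(i)] \cite{KT,Bro} For $0<s\le1$, $\log\mathcal N(\mathcal L,s)\le Cs^{-k}$ and $\log\mathcal N(\mathcal C,s)\le Cs^{-k/2}$.
\item[(ii)] \cite[Appendix C]{CRLVP}, \cite{FG} For every probability measure $\mu$ on $\B$,
\[
\E\sup_{g\in\mathcal C}\Big|\int g\,d(\mu^n-\mu)\Big|+\E W_2^2(\mu^n,\mu)\le Cr_k(n)^2 .
\]
\end{enumerate}
\end{lemma}

We also use Le Cam's two-point bound \cite[Chapter 2]{Tsy}. Suppose that the laws of the data under two hypotheses are within total variation distance $1/2$, and that the two losses of every estimate add up to at least $\Delta$. Then every estimator has risk at least $\Delta/4$ under one of the hypotheses.

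\section{Minimax risk of unpaired transfer learning}

\subsection{Lower bounds}

\begin{definition}[Model]
For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of tuples $(\rho_1,F,\varphi_1,\varphi_2)$ with the following properties.
\begin{itemize}
\item $F:\R^{d_1}\to\B\subset\R^{d_2}$ is $1$-Lipschitz, and $\varphi_1,\varphi_2\in\Phi_\kappa$.
\item With $T_i=\nabla\varphi_i$, the probability measures $\rho_1$, $\rho_2=F_\#\rho_1$ and $\mu_i=(T_i)_\#\rho_i$ are absolutely continuous and supported in unit balls.
\end{itemize}
The source law is $\rho=(\Id,F)_\#\rho_1$, and the target regression function is $G=T_2\circ F\circ T_1^{-1}$.
\end{definition}

These models satisfy the assumptions of \cite[Theorem 3.5]{Kim} with $\alpha=1/\kappa$ and $\beta=L=1$. The shadow of $\rho$ is $(T_1,T_2)_\#\rho=(\Id,G)_\#\mu_1$. Our convention $d_2\le d_1$ loses nothing, since $F$ is Lipschitz and $\rho_2$ is absolutely continuous.

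The data are three independent samples: $m$ pairs $(X_j,Y_j)$ from $\rho$, $n_1$ covariates $U_j$ from $\mu_1$, and $n_2$ responses $V_j$ from $\mu_2$. The minimax risk is
\[
R_\kappa(m,n_1,n_2)=\inf_{\widehat G}\ \sup_{\mathcal M_\kappa}\ \E\|\widehat G-G\|_{L^2(\mu_1)}.
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\kappa\ge\kappa_0$, let $m,n_1,n_2\ge1$, and put $n=\min\{m,n_1\}$.
\begin{enumerate}
\item[(i)] If $d\ge3$, then
\[
R_\kappa(m,n_1,n_2)\ge c\min\Big\{1,\ \frac{\sqrt\kappa}{(\log\kappa)^{1-1/d}}\,n^{-1/d}\Big\}.
\]
\item[(ii)] Let $\delta=1$ if $d=2$, and fix any $\delta\in(1,2)$ if $d\ge3$. With $c,\kappa_0$ depending also on $\delta$,
\[
R_\kappa(m,n_1,n_2)\ge c\min\{1,\ \kappa^{\delta/4}n^{-1/4}\}.
\]
\item[(iii)] In all dimensions, $R_\kappa(m,n_1,n_2)\ge c\,n_2^{-1/\max\{d_2,4\}}$.
\end{enumerate}
Parts (i) and (ii), with $n=n_1$, also hold for estimators that are given $\rho$ and $\mu_2$.
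\end{theorem}

\subsection{Sharpness}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $\kappa\ge1$ and all sample sizes, with $n=\min\{m,n_1\}$,
\[
R_\kappa(m,n_1,n_2)\le C\big(\min\{1,\sqrt\kappa\,r_{d_1}(n)\}+r_{d_2}(n_2)\big).
\]
\end{theorem}

\begin{remark}
The terms in $n$ in the two theorems agree up to a factor of order $(\log\kappa)^{1-1/d}$ if $d\ge5$. There is an additional factor $\sqrt{\log(1+n)}$ if $d=4$. If $d=3$, they agree up to an arbitrarily small power of $\kappa$. If $d=2$, we only locate the exponent of $\kappa$ in $[1/4,1/2]$. The terms in $n_2$ agree up to a constant, except for a factor $\sqrt{\log(1+n_2)}$ when $d_2=4$.

In the proofs of (i) and (ii), $F$ is fixed and $T_2=\Id$. These bounds therefore apply equally to estimating the Brenier map $T_1^{-1}$ in $L^2(\mu_1)$.
\end{remark}

The next corollary shows that the consistency in \cite[Proposition 3.3]{Kim} cannot be made uniform, even though the shadow itself remains easy to estimate.

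\begin{corollary}[No uniform rate under smoothness alone]\label{cor:norate}
Let $d\ge2$. For all sample sizes, every estimator of $G$ has worst-case risk at least $c$ over $\bigcup_\kappa\mathcal M_\kappa$. On the same class, the shadow can be estimated with expected $W_2$ error at most $C(r_{d_1}(m)+r_{d_1}(n_1)+r_{d_2}(n_2))$.
\end{corollary}

\section{Application to the cost of unpaired observations}

Suppose instead that we observe $n$ independent pairs $(U_j,G(U_j))$ with $U_j\sim\mu_1$, and no source data. Let $R^{\rm pair}_\kappa(n)$ be the minimax risk over $\mathcal M_\kappa$ for the same loss.

\begin{theorem}[Paired observations]\label{thm:paired}
For $d\ge3$, $\kappa\ge3$ and $n\ge1$,
\[
R^{\rm pair}_\kappa(n)\asymp\min\Big\{1,\Big(\frac{\kappa^{(d-1)/2}}{n}\Big)^{1/d}\Big\}.
\]
\end{theorem}

Solving the bounds of the three theorems for the sample sizes gives the following comparison.

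\begin{corollary}[Sample sizes]
Let $d\ge3$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le c$. The number of paired observations needed for risk $\varepsilon$ over $\mathcal M_\kappa$ is of order $\kappa^{(d-1)/2}\varepsilon^{-d}$. With unpaired observations, even if $\rho$ and $\mu_2$ are known, one needs
\[
n_1\ge c\,\frac{\kappa^{d/2}}{(\log\kappa)^{d-1}}\,\varepsilon^{-d}.
\]
If $d\ge5$, then $m,n_1\ge C\kappa^{d/2}\varepsilon^{-d}$ and $n_2\ge C\varepsilon^{-d}$ suffice.
\end{corollary}

\section{Proof for the lower bounds}

\subsection{Reduction to finite configurations}

\begin{definition}
Let $0<\eta\le1\le A$. A finitely supported probability measure $\pi$ on $A\B\times A\B\subset\R^d\times\R^d$ is \emph{$(\eta,A)$-regular} if a number $f$ can be attached to each point $(x,u)$ of its support so that any two points satisfy
\begin{equation}\label{eq:regular}
\D:=f-\tilde f-\langle\tilde u,x-\tilde x\rangle\ \ge\ A^{-1}\big(\eta^2\|x-\tilde x\|^2+\|u-\tilde u\|^2\big).
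\end{equation}
A finite family $\mathcal H$ of such measures has \emph{type I} if its members have the same law of $x$. In that case the discrete data are $n_1$ independent copies of $u$. It has \emph{type II} if its members have the same law of $u$ and the same law of the last coordinate $x^{(d)}$. In that case the discrete data are $m$ independent copies of $x$.
\end{definition}

\begin{lemma}\label{lem:reduction}
If $\mathcal H$ has either type and $\kappa\ge20A^2\eta^{-2}$, then
\[
R_\kappa(m,n_1,n_2)\ge\frac1{4A}\ \inf_{\hat t}\ \max_{\pi\in\mathcal H}\ \E\Big(\int|\hat t(u)-x^{(d)}|^2\,d\pi\Big)^{1/2},
\]
where $\hat t$ ranges over randomized estimators based on the discrete data. For type I, this remains true when $\rho$ and $\mu_2$ are known.
\end{lemma}

\begin{proof}
Divide $x,u$ by $2A$ and $f$ by $4A^2$. This preserves \eqref{eq:regular} and divides the loss by $2A$. Next replace each triple $(x,u,f)$ by all the triples
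\[
\big(x+z,\ u+z,\ f+\langle u,z\rangle+\tfrac12\|z\|^2\big),\qquad\|z\|\le\varrho .
\]
For small $\varrho>0$, common to all of $\mathcal H$, these satisfy \eqref{eq:regular} with $\gamma=1/(4A)$ in place of $A^{-1}$. Indeed, $\D=\frac12\|z-\tilde z\|^2$ within one ball, and between different balls the claim follows by continuity.

We interpolate the enlarged family by the standard argument for smooth convex extension \cite{THG,ALM}. Put $\alpha=\gamma\eta^2$, $f^\flat=f-\frac\alpha2\|x\|^2$ and $u^\flat=u-\alpha x$. Then
\[
f^\flat-\tilde f^\flat-\langle\tilde u^\flat,x-\tilde x\rangle\ge\tfrac\alpha2\|x-\tilde x\|^2+\gamma\|u-\tilde u\|^2\ge\tfrac\gamma2\|u^\flat-\tilde u^\flat\|^2 .
\]
The function $\psi(y)=\sup\{\langle x,y\rangle-f^\flat+\frac\gamma2\|y-u^\flat\|^2\}$, with the supremum over all triples, is $\gamma$-strongly convex. By the last display, at $y=\tilde u^\flat$ the supremum is attained by $(\tilde x,\tilde u,\tilde f)$. Hence $\tilde x\in\partial\psi(\tilde u^\flat)$, that is, $\nabla\psi^*(\tilde x)=\tilde u^\flat$. Since $\psi^*$ is convex and $4A$-smooth,
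\[
\varphi_1=\frac1{5A}\Big(\psi^*+\frac\alpha2\|\cdot\|^2\Big)\in\Phi_\kappa,\qquad T_1(x+z)=\frac{u+z}{5A}\quad\text{for }(x,u)\in\operatorname{supp}\pi,\ \|z\|\le\varrho .
\]

Let $\rho_1$ be the law of $x+z$, with $(x,u)\sim\pi$ and $z$ independent and uniform in $\varrho\B$. Take $T_2=\Id$ and $F(x+z)=\frac12(x^{(d)}e_1+\Pi z)$, where $\Pi$ keeps the first $d_2$ coordinates. For small $\varrho$, this formula is $1$-Lipschitz on the union of the balls arising from all members of $\mathcal H$. Extend it by Kirszbraun's theorem and project onto $\B$. We obtain models in $\mathcal M_\kappa$ with a common $F$.

For type I, $\rho$ and $\mu_2$ do not depend on $\pi$. For type II, $\mu_1$ and $\mu_2$ do not depend on $\pi$. In both cases the three samples can be simulated from the discrete data. Given $\widehat G$, put $\hat t(u)=2\,\E_z\langle\widehat G((u+z)/(5A)),e_1\rangle$. By Jensen's inequality, its loss is at most $2\|\widehat G-G\|_{L^2(\mu_1)}$.
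\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (i)}\label{sec:ring}
We arrange the points $x$ and $u$ on rings, with spacing $\eta\asymp\kappa^{-1/2}$, and match the $k$-th point $x$ with the $(k+\sigma)$-th point $u$ for an unknown sign $\sigma$. On one arc the potential is nearly flat in the last coordinate, and there the two matchings give very different predictions. Either shift alone has nonzero circulation around a ring, which is impossible for a gradient. We cancel the circulation on the opposite arc by oscillations whose phases are parities of hidden bits. On that arc the potential is uniformly convex, so it has room for nearly $\eta^{-d}$ bits.

Let $P$ be a large even integer, $B$ a positive integer, $N$ a multiple of $80BP^2$, and $\eta=2\pi/N$. Until $P$ is fixed, constants depending on it are written $C_P$.

\subsubsection*{One ring}
Call the intervals $[iP^2,(i+1)P^2)$, $i\in\Z$, \emph{slots}. Divide $I=[-N/8,N/8]$ into \emph{cells} $\Omega$ of length $10BP^2$, with centres $z_\Omega$. For $1\le j\le B$, let $\chi_j$ be the odd function with
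\[
\chi_j(z)=\big(\min\{1,\ z/P^2-j+1,\ 4B+j-z/P^2\}\big)_+\qquad(z\ge0).
\]
It is affine on every slot. It is constant, with value $0$ or $\pm1$, on all slots but four, which we call its \emph{ramps}. Different $j$ have disjoint ramps, and every $\chi_j$ equals $1$ on $[BP^2,4BP^2]$.

Let $\omega=(\omega_{\Omega,j})$ be an array of bits in $\{0,1\}$, and write $|\omega_\Omega|=\sum_j\omega_{\Omega,j}$. Put
\[
E_\Omega=z_\Omega+[2BP^2,3BP^2],\qquad E=\bigcup_\Omega E_\Omega,\qquad a=\Big(\frac{80P}{\pi\cos(\pi/P)}\Big)^{1/2}.
\]
Define increasing functions $Q_\omega,g_\omega,g$, whose differences from the identity are extended $N$-periodically, by
\begin{gather*}
Q_\omega(z)=z+P\sum_{\Omega,j}\omega_{\Omega,j}\chi_j(z-z_\Omega),\\
g_\omega(Q_\omega(z))=z+a\cos\frac{\pi z}P,\qquad g(q)=q+a\mathbf 1_E(q)\sin\frac{\pi q}P .
\end{gather*}
For $\sigma\in\{\pm1\}$, we define functions $\xi,\zeta$ and call $\omega$ \emph{admissible} according to the following table.
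\[
\begin{array}{c|ccc}
&\xi(q)&\zeta(q)&\text{condition for every cell }\Omega\\ \hline
\text{type I}&g(q)&g_\omega(q+\sigma)&(-1)^{|\omega_\Omega|}=-\sigma\\
\text{type II}&g_\omega(q)&g(q+\sigma)&(-1)^{|\omega_\Omega|}=\sigma
\end{array}
\]
Finally, set $\Delta=\zeta-\xi$, $\Sigma(q)=\int_{N/2}^q\Delta\,d\xi$ and $I^+=[-N/8-1,N/8+1]+N\Z$.

\begin{lemma}\label{lem:onering}
Fix the type and $\sigma$, and let $\omega$ be admissible.
\begin{enumerate}
\item[(a)] The functions $\xi-\Id$ and $\zeta-\Id$ are $N$-periodic, $CP^{-1/2}$-Lipschitz, and bounded by $C_PB$.
\item[(b)] The function $\Sigma$ is $N$-periodic. In particular, $|\Sigma|\le C_PBN$.
\item[(c)] Replacing $\omega$ by another admissible array leaves $\xi,\zeta,\Sigma$ unchanged outside $I^+$, and changes $\Sigma$ by at most $C_PB^2$ everywhere.
\item[(d)] Off the ramps, $Q_\omega^{-1}(\Z)$ coincides with $\Z$. Its intersection with the four ramps of $(\Omega,j)$ has $4P^2$ points and depends only on $\omega_{\Omega,j}$.
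\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi=Q_\omega-\Id$. Part (a) follows from $|\chi'|\le1/P$, $|\chi|\le PB$ and $a\le C\sqrt P$.

For (b) and (c), first consider type I. The map $Q_\omega$ preserves each cell, so
\begin{equation}\label{eq:meanzero}
\int_\Omega(g_\omega(q)-q)\,dq=\int_\Omega\Big(a\cos\frac{\pi z}P-\chi(z)\Big)(1+\chi'(z))\,dz=0 .
\end{equation}
Here we used that $\chi$ is odd about $z_\Omega$ and vanishes at the ends of $\Omega$, and that $\chi'$ is constant on slots, whose length is a multiple of $2P$. For $q\in E_\Omega$ we have $Q_\omega^{-1}(q+\sigma)=q+\sigma-P|\omega_\Omega|$, and therefore
\[
\zeta(q)-q=\sigma-P|\omega_\Omega|+a(-1)^{|\omega_\Omega|}\cos\frac{\pi(q+\sigma)}P .
\]
With $g_*=g-\Id$, it follows that
\[
\int_{E_\Omega}(\zeta(q)-q)g_*'(q)\,dq=-\sigma\,\frac{\pi a^2}{2P}\cos\frac\pi P\ |E_\Omega|=-4\sigma|\Omega| .
\]
Also $\int_{E_\Omega}g_*(1+g_*')=0$, and $\int_{\Omega-\sigma}(\zeta(q)-q)\,dq=\sigma|\Omega|$ by \eqref{eq:meanzero}. Adding these gives
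\begin{equation}\label{eq:cell}
\int_{\Omega-\sigma}\Delta\,d\xi=-3\sigma|\Omega| .
\end{equation}
The cells thus contribute $-3\sigma N/4$ in total. On the rest of a period, $\xi(q)=q$ and $\Delta(q)=\sigma+a\cos(\pi(q+\sigma)/P)$, which contributes $3\sigma N/4$. This proves (b). By \eqref{eq:cell}, $\Sigma$ does not depend on $\omega$ outside the interiors of the shifted cells. Within one such cell it oscillates by at most $C_PB^2$. This proves (c).

For type II, let bars denote the type I functions with sign $-\sigma$ and the same $\omega$. Then $\xi(q)=\bar\zeta(q+\sigma)$ and $\zeta(q)=\bar\xi(q+\sigma)$. Hence $\Sigma(q)$ equals $-\bar\Sigma(q+\sigma)-\frac12\bar\Delta(q+\sigma)^2$ plus a constant independent of $\omega$, and (b), (c) follow.

For (d), note that every term of $\chi$ is an integer off its own ramps. If $\omega_{\Omega,j}=0$, each ramp of $(\Omega,j)$ contains $P^2$ points of $Q_\omega^{-1}(\Z)$. Otherwise, two contain $P^2+P$ points and two contain $P^2-P$.
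\end{proof}

\subsubsection*{A bundle of rings}
Fix a smooth $2\pi$-periodic function $\tau^0$ equal to $1$ on $[-\pi/3,\pi/3]$ and to $-3$ on $[2\pi/3,4\pi/3]$. For $k\in\Z/N\Z$, let $\tau^1_k=1$ if $\eta k\in[3\pi/4,5\pi/4]$ modulo $2\pi$ and $k\equiv0,1\pmod4$. Let $\tau^1_k=0$ otherwise. Put
\[
\tau_k=\tau^0(\eta k)+\tau^1_k,\qquad\phi(s)=\frac{\eta^2s^2+(s_+)^2}{2P},\qquad\mathbf e(\theta)=(\cos\theta,\sin\theta),\qquad h=KB\eta,
\]
where $K\ge1$ is a constant to be chosen.

Rings are indexed by the points $(r,w,t)$ of $h\Z^{d-1}$ in $[1,2]\times[0,1]^{d-3}\times[0,1]$. All rings share the type and the sign $\sigma$, but each has its own admissible array $\omega$. For the index $k\in\Z/N\Z$ on the ring $(r,w,t)$, put
\[
p=r\mathbf e(\eta\xi(k)),\qquad b=r\mathbf e(\eta\zeta(k))-p,\qquad v=r^2\eta^2\Sigma(k),\qquad s=t+\tau_{k+\sigma},
\]
and define
\begin{equation}\label{eq:points}
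x=(p,\ w,\ t+\tau_k),\qquad u=(p+b,\ w,\ \phi'(s)),\qquad f=\tfrac12\|p\|^2+\tfrac12\|w\|^2+v+\phi(s).
\end{equation}
We call the collection of these triples a \emph{bundle}.

\begin{lemma}\label{lem:bundle}
There are $P,K,A_0,N_0$, depending only on $d$, such that whenever $N\ge\max\{N_0,B^2\}$, the triples \eqref{eq:points} satisfy \eqref{eq:regular} with $A=A_0$, and $\|x\|,\|u\|,|f|\le A_0$.
\end{lemma}

\begin{proof}
Boundedness follows from Lemma~\ref{lem:onering} (b). Take two triples, the second marked by tildes, and choose representatives with $|k-\tilde k|\le N/2$. Put
\[
\theta=\eta|k-\tilde k|,\quad\Theta^2=\theta^2+|r-\tilde r|^2+\|w-\tilde w\|^2,\quad\D_\phi=\phi(s)-\phi(\tilde s)-\phi'(\tilde s)(s-\tilde s).
\]
Either $\theta=0$ or $\theta\ge\eta$. With $\Lambda=(\tau_{k+\sigma}-\tau_k)-(\tau_{\tilde k+\sigma}-\tau_{\tilde k})$, expansion gives
\begin{equation}\label{eq:expand}
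\D=\tfrac12\|p-\tilde p\|^2+\tfrac12\|w-\tilde w\|^2+\D_\phi+\phi'(\tilde s)\Lambda+\mathcal E,\qquad\mathcal E=v-\tilde v-\langle\tilde b,p-\tilde p\rangle .
\end{equation}

\emph{Step 1: the last coordinate.} We claim that
\begin{equation}\label{eq:vertical}
|\phi'(\tilde s)\Lambda|\le C\theta^2/P .
\end{equation}
We may assume $\theta\ge\eta$. Both $|\Lambda|\le C$ and $|\phi'(\tilde s)|\le C/P$ always hold, which settles the case $\theta>\pi/24$. The part of $\Lambda$ coming from $\tau^0$ is at most $C\eta\theta\le C\theta^2$. If the part coming from $\tau^1$ is nonzero and $\theta\le\pi/24$, then $\eta(\tilde k+\sigma)\in[2\pi/3,4\pi/3]$ modulo $2\pi$, for large $N$. In this case $\tilde s<0$, so $|\phi'(\tilde s)|\le C\eta^2/P\le C\theta^2/P$. This proves \eqref{eq:vertical}.

\emph{Step 2: two points on one ring.} Put $\vartheta=\eta(\xi(k)-\xi(\tilde k))$ and $\nu=\eta\Delta(\tilde k)$. For large $P$, Lemma~\ref{lem:onering} (a) gives $\theta/2\le|\vartheta|\le3\theta/2\le3\pi/2$ and $|\nu|\le C_PB\eta$. Thus $\|p-\tilde p\|\asymp\theta$ and $\|b-\tilde b\|\le C\theta$. Since $\Sigma$ is periodic, we can compute $v-\tilde v$ along the short arc:
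\begin{align*}
v-\tilde v&=r^2\eta^2\int_{\tilde k}^k\Delta\,d\xi=r^2\nu\vartheta+O(P^{-1/2}\theta^2),\\
\langle\tilde b,p-\tilde p\rangle&=r^2\big(\sin\nu\sin\vartheta+(1-\cos\nu)(1-\cos\vartheta)\big)=r^2\nu\vartheta+O(|\nu|\theta^2+|\nu|^3\theta).
\end{align*}
As $B^2\le N$, both $B\eta$ and $B^3\eta^2$ are $O(N^{-1/2})$. Using $\eta\theta\le\theta^2$, we get
\[
|\mathcal E|\le(CP^{-1/2}+C_PN^{-1/2})\theta^2 .
\]

\emph{Step 3: arbitrary rings.} Let $\iota=1$ if the rings differ and $k\in I^+$, and let $\iota=0$ otherwise. Compare the first point with the point of index $k$ on the second ring. By Lemma~\ref{lem:onering}, changing the array changes $p$ and $b$ by at most $C_PB\eta\iota$, and $v$ by at most $C_PB^2\eta^2\iota$. Changing the radius changes $p$ and $b$ by at most $2|r-\tilde r|$, and $v$ by at most $C_PB\eta|r-\tilde r|$. Moreover, $\|\tilde b\|\le C_PB\eta$, $B\eta=h/K$, and $h|r-\tilde r|\le\Theta^2$.

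Combine these facts with Step 2 and the identity $\|r\mathbf e(\vartheta)-\tilde r\mathbf e(0)\|^2=(r-\tilde r)^2+4r\tilde r\sin^2(\vartheta/2)$. The result is
\begin{equation}\label{eq:horizontal}
\begin{aligned}
|\mathcal E|&\le(CP^{-1/2}+C_PK^{-1}+C_PN^{-1/2})\Theta^2+C_PK^{-2}h^2\iota,\\
\|p-\tilde p\|^2+\|w-\tilde w\|^2&\ge c\Theta^2-C_PK^{-2}h^2\iota,\\
\|p-\tilde p\|^2+\|b-\tilde b\|^2&\le C\Theta^2+C_PK^{-2}h^2\iota .
\end{aligned}
\end{equation}
The terms containing $\iota$ are controlled by
\begin{equation}\label{eq:stiff}
h^2\iota\le\Theta^2+2P\D_\phi .
\end{equation}
To see this, suppose that $\iota=1$ and $\Theta<h$. Then $(r,w)=(\tilde r,\tilde w)$, so $|t-\tilde t|\ge h$. For large $N$, both $\eta(k+\sigma)$ and $\eta(\tilde k+\sigma)$ lie in $[-\pi/3,\pi/3]$ modulo $2\pi$. Hence $s=t+1$ and $\tilde s=\tilde t+1$ are positive, and $\D_\phi\ge h^2/(2P)$.

\emph{Step 4: choice of constants.} Choose $P$, then $K$, then $N_0$ sufficiently large. Equations \eqref{eq:expand}--\eqref{eq:stiff} give $\D\ge c(\Theta^2+\D_\phi)$. The function $\phi$ is $1$-smooth and $(\eta^2/P)$-strongly convex, so
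\[
|\phi'(s)-\phi'(\tilde s)|^2+\eta^2|s-\tilde s|^2\le C_P\D_\phi .
\]
Finally, $x^{(d)}-\tilde x^{(d)}=s-\tilde s-\Lambda$ and $\eta|\Lambda|\le C\theta$. Together with \eqref{eq:horizontal} and \eqref{eq:stiff}, this yields $\eta^2\|x-\tilde x\|^2+\|u-\tilde u\|^2\le C_P(\Theta^2+\D_\phi)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (i)]
We use type I with $n=n_1$ and type II with $n=m$. A bundle has $M\asymp Nh^{1-d}\asymp N^d/B^{d-1}$ points. Take
\[
J=\lceil4eP^2n/M\rceil
\]
bundles, each with its own sign and its own bits, and put $\lambda=J^{-1/d}$. Choose $J$ centres $o$, at mutual distances at least $C_1\lambda$, in a ball of radius $CC_1$. Place a bundle at each centre by the map
\[
(x,u,f)\longmapsto\big(o+\lambda x,\ o+\lambda u,\ \tfrac12\|o\|^2+\lambda\langle o,x\rangle+\lambda^2f\big).
\]
In terms of the original triples, the left side of \eqref{eq:regular} becomes
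\[
\tfrac12\|o-\tilde o\|^2+\lambda\langle o-\tilde o,x-\tilde u\rangle+\lambda^2\big(f-\tilde f-\langle\tilde u,x-\tilde x\rangle\big).
\]
Within a bundle, both sides of \eqref{eq:regular} are multiplied by $\lambda^2$. For different bundles and large $C_1$, the displayed quantity is at least $\frac14\|o-\tilde o\|^2$, and the distances on the right of \eqref{eq:regular} are at most $2\|o-\tilde o\|$. So the uniform measure $\pi$ on the $JM$ pairs is $(\eta,A)$-regular, with $A$ depending only on $d$. By \eqref{eq:points}, as the signs and admissible bits vary, these measures form a family of the required type.

Set $B=\lceil d\log\kappa\rceil$, and let $N$ be the largest multiple of $80BP^2$ with $20A^2\eta^{-2}\le\kappa$. For $\kappa\ge\kappa_0$, we have $N\asymp\sqrt\kappa$, $N\ge\max\{N_0,B^2\}$ and $Me^{-B}\le1/2$.

Draw the $J$ signs independently and uniformly. Given the signs, draw the bit vectors of all cells independently and uniformly from the required parity classes. On a ring, the observed points are indexed by $l\in\Z/N\Z$ and are determined by $g_\omega(l)$ and $\tau_l$. They are therefore a fixed function of $z=Q_\omega^{-1}(l)$, because $\tau_l=1$ when $z\in I$, and $l=z$ otherwise.

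By Lemma~\ref{lem:onering} (d), an observation can thus be generated in two stages. First choose a label, independently of all signs and bits. The label is either a point common to all hypotheses, or the name of a bit, and each bit has probability $4P^2/(JM)$. In the latter case, choose a uniform point from a set determined by the value of that bit. We may give the estimator all $n$ labels and the values of the bits they name.

The probability that all $B$ bits of a given cell are named is at most $(4P^2n/(JM))^B\le e^{-B}$. Fix a bundle. It has fewer than $M$ cells, so with probability at least $1/2$ each of its cells has an unnamed bit. Any proper subset of the bits of a cell is uniformly distributed under both parities. On this event, the sign of the bundle is therefore still uniform given all the revealed information.

At least $M/5$ points $u$ of the bundle have an index $l$ with $\eta(l\pm1)\in[3\pi/4,5\pi/4]$. Their positions are the same under all hypotheses. The partner of such a point has index $l-\sigma$, and $|\tau_{l+1}-\tau_{l-1}|=1$. Hence the two possible values of $x^{(d)}$ are $\lambda$ apart, and the expected absolute error at this point is at least $\lambda/4$. Summing over the bundles,
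\[
\E\int|\hat t(u)-x^{(d)}|\,d\pi\ge\frac\lambda{20}\ge c\min\{1,(M/n)^{1/d}\}.
\]
Since $M\asymp\kappa^{d/2}(\log\kappa)^{1-d}$ and the $L^2$ norm dominates the $L^1$ norm, Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (ii)}
Here constants may depend on $\delta$. We shift mass along a long curve that has no short cuts. The following lemma is proved in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
For small $\eta>0$ there is a unit-speed curve $\gamma:[-L,L]\to\R^{d-1}$ such that $L\ge c\eta^{-\delta}$, $\|\gamma\|\le C/\eta$, $\gamma'$ is $4$-Lipschitz, and
\[
\|\gamma(s)-\gamma(\tilde s)\|^2\ge c\min\{|s-\tilde s|,|s-\tilde s|^2\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (ii)]
Let $\lambda>0$ be a small constant and $k_0=\lfloor(L-1)/\lambda\rfloor$. For $q\in\R$ and $\sigma=\pm1$, put
\[
s(q)=\int_0^q\lambda e^{-\lambda(|y|-k_0)_+}dy,\quad p(q)=\gamma(s(q)),\quad b(q)=p(q+\sigma)-p(q),\quad v(q)=\int_0^q\langle b,dp\rangle .
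\]
Then $|s|\le L$ and $\|b\|\le\lambda$. Also $\|b'\|\le C\lambda s'$, because $s'(q+\sigma)/s'(q)\in[e^{-\lambda},e^\lambda]$ and $\gamma'$ is Lipschitz. With $\ell=|s(k)-s(l)|$, it follows that
\[
\|b(k)-b(l)\|\le C\lambda\min\{1,\ell\},\qquad|v(k)-v(l)-\langle b(l),p(k)-p(l)\rangle|\le C\lambda\min\{\ell,\ell^2\}.
\]
For small $\lambda$, Lemma~\ref{lem:curve} bounds these by $\|p(k)-p(l)\|$ and $\frac14\|p(k)-p(l)\|^2$, respectively.

For $k\in\Z$, let $t_k=1$ if $|k|<k_0$ and $|k|\equiv0,1\pmod4$, and let $t_k=0$ otherwise. If $t_k\ne t_l$, then $\ell\ge\lambda$. Hence $|t_k-t_l|\le C\|p(k)-p(l)\|$ for all $k,l$. Put
\[
x_k=(\eta p(k),t_k),\qquad u_k=(\eta p(k),0),\qquad f_k=\eta^2\big(\tfrac12\|p(k)\|^2+v(k)\big).
\]
The triples $(x_k,u_{k+\sigma},f_k)$ have $\D\ge\frac14\eta^2\|p(k)-p(l)\|^2$. By the preceding bounds, they satisfy \eqref{eq:regular}, and lie in the required balls, with $A$ independent of $\eta$. Take $\eta=A\sqrt{20/\kappa}$, so that $k_0\ge c\kappa^{\delta/2}$.

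Let $N=\max\{2k_0,\lceil20\sqrt n\rceil\}$, and consider the probability weights $w_k=N^{-1}\cos^2(\pi k/(2N))\mathbf 1_{\{|k|\le N\}}$. Give the pair $(x_k,u_{k+\sigma})$ mass $w_k$ for type I, with $n=n_1$, and mass $w_{k+\sigma}$ for type II, with $n=m$. In the second case, the law of $x^{(d)}$ does not depend on $\sigma$, since $w$ and $t$ are even. In both cases, the squared Hellinger distance between the two laws of one observation is
\[
\sum_k(\sqrt{w_{k+1}}-\sqrt{w_{k-1}})^2\le30N^{-2}.
\]
So the laws of the two samples are within total variation distance $1/2$.

For $1\le l\le k_0-2$, the point $u_l$ has mass at least $1/(2N)$ under both signs, and $|t_{l+1}-t_{l-1}|=1$. The two losses of any $\hat t$ therefore add up to at least $((k_0-2)/(2N))^{1/2}$. This is at least $c\min\{1,\kappa^{\delta/4}n^{-1/4}\}$. Apply the two-point bound and Lemma~\ref{lem:reduction}.
\end{proof}

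\subsection{Proof of Theorem~\ref{thm:lower} (iii)}
\begin{proof}
Put $b=1/(2\sqrt d)$. Take $T_1=\Id$, let $\rho_1$ be a fixed product measure on $[0,b]^d$, and let $F$ keep the first $d_2$ coordinates on this cube. Only $T_2$ will vary.

First let $\Lambda(z)=1/(1+e^{-z})$. Give the first coordinate the law of $b\Lambda(\sqrt{n_2}Z)$, with $Z$ standard normal, and let the other coordinates be uniform. For $\theta\in\{0,1\}$, put
\[
T_2(y)=e^{-1}\big(b\Lambda(\Lambda^{-1}(y_1/b)+\theta),\ y_2,\dots,y_{d_2}\big),
\]
extended affinely in $y_1$ outside $(0,b)$. Its Jacobian is diagonal with entries in $[e^{-2},1]$. The Kullback--Leibler divergence between the two response samples is that between $n_2$ draws from $N(0,n_2)$ and from $N(1,n_2)$, namely $1/2$. The two regression functions differ by at least $c$ on the event $|Z|\le n_2^{-1/2}$, which has probability at least $cn_2^{-1/2}$. Pinsker's inequality and the two-point bound give the lower bound $cn_2^{-1/4}$.

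Next we use the usual bump construction, as in \cite{HR}. In dimension $k$, fix a nonzero $\psi\in C_c^\infty((0,1)^k)$ with $\|D^2\psi\|\le1/2$. For bits $\omega_j$ indexed by a finite subset of $\Z^k$, put
\begin{equation}\label{eq:bumps}
\Psi_\omega(z)=\tfrac12\|z\|^2+h^2\sum_j\omega_j\psi(z/h-j).
\end{equation}
The map $\nabla\Psi_\omega$ sends each cube $h(j+[0,1]^k)$ onto itself. Take $k=d_2$, $\rho_1$ uniform, and $T_2=\frac23\nabla\Psi_\omega$. Choose $h\asymp n_2^{-1/d_2}$ so that at least $2n_2$ cubes tile $[0,b]^{d_2}$, and draw the bits independently and uniformly. With probability at least $1/2$, a given cube produces no observed response, and its bit is then uniform given the data. The expected $L^1$ error is thus at least $ch$.
\end{proof}

\section{Proof for the upper bound and for paired observations}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:norate}}
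Let $\Phi=\{\varphi\in\Phi_\kappa:\varphi(0)=0,\ \|\nabla\varphi(0)\|\le2\}$. This class is compact for locally uniform convergence. It contains the normalized true potentials, since $T_i$ sends some point of $\B$ into $\B$. For $\varphi\in\Phi$, put
\[
\varphi^\circ(u)=\max_{x\in5\B}\{\langle x,u\rangle-\varphi(x)\},
\]
and let $S_\varphi(u)$ be the maximizer. Then $S_\varphi(\nabla\varphi(x))=x$ for $x\in\B$. For $x,u\in\B$,
\begin{equation}\label{eq:gap}
\varphi(x)+\varphi^\circ(u)-\langle x,u\rangle\ge\max\Big\{\frac1{2\kappa}\|x-S_\varphi(u)\|^2,\ \frac12\|u-\nabla\varphi(x)\|^2\Big\}.
\end{equation}
The first bound follows from strong convexity. The second follows from smoothness, by testing the maximum at $x+u-\nabla\varphi(x)\in5\B$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\hat\varphi_i$ minimize $\int\varphi\,d\rho_i^m+\int\varphi^\circ d\mu_i^{n_i}$ over $\Phi$. The excess population value of $\varphi$ over $\varphi_i$ is the $\rho_i$-integral of the left side of \eqref{eq:gap} at $u=T_i(x)$. For $\hat\varphi_i$, it is at most twice the largest deviation between the empirical and population objectives. On $\B$, all $\varphi$ and $\varphi^\circ$ are convex, with absolute bounds on their sizes and Lipschitz constants. Lemma~\ref{lem:known} (ii) therefore gives
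\begin{equation}\label{eq:maps}
\E\Big[\kappa^{-1}\|S_{\hat\varphi_i}\circ T_i-\Id\|^2_{L^2(\rho_i)}+\|\nabla\hat\varphi_i-T_i\|^2_{L^2(\rho_i)}\Big]\le C\big(r_{d_i}(m)^2+r_{d_i}(n_i)^2\big).
\end{equation}
Let $\widehat F$ be a $1$-Lipschitz interpolant of the source sample. Then $\|\widehat F(x)-F(x)\|\le2\min_j\|x-X_j\|$, so $\|\widehat F-F\|_{L^2(\rho_1)}\le2W_2(\rho_1,\rho_1^m)$. For $\widehat G=\nabla\hat\varphi_2\circ\widehat F\circ S_{\hat\varphi_1}$,
\[
\|\widehat G-G\|_{L^2(\mu_1)}\le\|S_{\hat\varphi_1}\circ T_1-\Id\|_{L^2(\rho_1)}+\|\widehat F-F\|_{L^2(\rho_1)}+\|\nabla\hat\varphi_2-T_2\|_{L^2(\rho_2)}.
\]
Take expectations and use $r_{d_2}\le Cr_{d_1}$. The zero estimator has risk at most $1$, which gives the minimum in the statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norate}]
For the first claim, let $\kappa\to\infty$ in Theorem~\ref{thm:lower} (ii). For the second, drop strong convexity from the definition of $\Phi$, keeping convexity. The bound on $\nabla\hat\varphi_i-T_i$ in \eqref{eq:maps} is unaffected. The $W_2$ distance from $(\nabla\hat\varphi_1,\nabla\hat\varphi_2)_\#\rho^m$ to the shadow is at most
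\[
\sqrt2\,W_2(\rho_1^m,\rho_1)+\sum_{i=1}^2\|\nabla\hat\varphi_i-T_i\|_{L^2(\rho_i)},
\]
and the claim follows on taking expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:paired}}
Let $\mathcal G$ be the class of maps $H\circ S_\varphi$ on $\B$, where $\varphi\in\Phi$ and $H:5\B\to\B\subset\R^{d_2}$ is $1$-Lipschitz. Every $G$ in the model agrees $\mu_1$-almost everywhere with a member of $\mathcal G$. Approximating the whole potential to accuracy $s^2/\kappa$ would bound the entropy of $\mathcal G$ by $C\kappa^{d/2}s^{-d}$. It is enough, however, to approximate it on $O(1/s)$ hyperplanes.

\begin{lemma}\label{lem:entropy}
For $d\ge2$ and $0<s\le1$, $\log\mathcal N(\mathcal G,s)\le C\kappa^{(d-1)/2}s^{-d}$.
\end{lemma}

\begin{proof}
The maps $H$ have entropy at most $Cs^{-d}$. By symmetry, it remains to cover the last coordinates of the maps $S_\varphi$. Write $u=(u',u^{(d)})$ and, for $t\in[-5,5]$, put
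\[
\psi_t(u')=\max_{x':(x',t)\in5\B}\{\langle x',u'\rangle-\varphi(x',t)\}.
\]
These are convex functions of $d-1$ variables, uniformly bounded and Lipschitz on the unit ball. Take a grid of $O(1/s)$ points in $[-5,5]$, containing the endpoints, with mesh at most $s$. By Lemma~\ref{lem:known} (i), $\Phi$ splits into at most $\exp(Cs^{-1}(\kappa/s^2)^{(d-1)/2})$ classes such that, within a class, $\psi_t$ varies by at most $s^2/\kappa$ for every grid point $t$.

Fix a class and a point $u$. For each $\varphi$, the function $g(t)=tu^{(d)}+\psi_t(u')$ is $\kappa^{-1}$-strongly concave, and its maximizer $t^*$ is the last coordinate of $S_\varphi(u)$. Let $\hat t$ maximize $g$ over the grid for one member of the class. For every member, $\hat t$ then maximizes $g$ over the grid up to an error $2s^2/\kappa$.

Let $t_1$ be the grid point nearest to $t^*$ in the closed interval between $t^*$ and $\hat t$. Since $g$ decreases from $t_1$ to $\hat t$, strong concavity gives
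\[
\frac{|\hat t-t_1|^2}{2\kappa}\le g(t_1)-g(\hat t)\le\frac{2s^2}\kappa .
\]
Thus $|\hat t-t^*|\le3s$. The last coordinates of the maps in one class are therefore uniformly within $6s$ of each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paired}]
For the upper bound, let $\widehat G\in\mathcal G$ interpolate the data. Fix an $s$-net of $\mathcal G$. If $\mu_1(\|\widehat G-G\|>2s)>p$, then for some $g$ in the net the set $\{\|g-G\|>s\}$ has mass greater than $p$ and contains no observation. This has probability at most $\mathcal N(\mathcal G,s)e^{-np}$. Integrating in $p$ gives
\[
\E\,\mu_1(\|\widehat G-G\|>2s)\le\frac{1+\log\mathcal N(\mathcal G,s)}n .
\]
By Lemma~\ref{lem:entropy} and $d\ge3$,
\[
\E\|\widehat G-G\|_{L^2(\mu_1)}^2\le C\int_0^1s\min\Big\{1,\frac{\kappa^{(d-1)/2}}{ns^d}\Big\}\,ds\le C\min\Big\{1,\Big(\frac{\kappa^{(d-1)/2}}n\Big)^{2/d}\Big\}.
\]

For the lower bound, put $\eta=\sqrt{3/\kappa}$, $\mathsf A=\operatorname{diag}(1,\dots,1,1/\eta)$ and $b=1/(2\sqrt d)$. With $h=c\min\{\eta,(\eta/n)^{1/d}\}$, the box $[0,b]^{d-1}\times[0,b\eta]$ contains at least $2n$ cubes of the grid $h\Z^d$. Let $\mathsf AU$ be uniform on their union. Use these cubes in \eqref{eq:bumps}, and set $\varphi_1^*(u)=2\Psi_\omega(\mathsf Au)$. Its Hessian lies between $\Id$ and $\kappa\,\Id$, so $\varphi_1\in\Phi_\kappa$. The measure $\rho_1=(\nabla\varphi_1^*)_\#\mu_1$ is supported in $[0,2b]^d\subset\B$.

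Let $F$ keep the last $d_2$ coordinates on $\B$, and take $T_2=\Id$. Changing the bit of a cube changes the last coordinate of $G$ there by $2h\eta^{-1}\partial_d\psi(\mathsf Au/h-j)$, and has no effect elsewhere. Each cube is missed with probability at least $1/2$. For independent uniform bits, the expected $L^1$ error is thus at least $ch/\eta$, which is the claimed order.
\end{proof}

\section{Conclusion}
For Lipschitz source predictors and absolutely continuous measures on unit balls, the sample size exponents of \cite{Kim} cannot be improved. When $d\ge3$, the exponent of the condition number can be lowered from $3/2$ to $1/2$ and no further. Paired observations lower it to $\frac12-\frac1{2d}$.

Two directions remain open. The first is to close the remaining gaps: the logarithmic and subpolynomial factors for $d\ge3$, and the exponent of $\kappa$ for $d=2$. The second concerns regular sources. Our hardest examples concentrate on unions of small balls, and we do not know whether unpaired observations have the same cost when $\rho_1$ is, for instance, uniform on a convex body.

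\begin{thebibliography}{CRLVP20}

\bibitem[ALM18]{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces}, J. Funct. Anal. 274 (2018).

\bibitem[Ass83]{Ass} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France 111 (1983).

\bibitem[Bal26]{Bal} S. Balakrishnan, \emph{The fundamental limits of valid transport map estimation}, arXiv:2606.30574.

\bibitem[BM25]{BM} S. Balakrishnan and T. Manole, \emph{Stability bounds for smooth optimal transport maps and their statistical implications}, arXiv:2502.12326.

\bibitem[Bre91]{Bre} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991).

\bibitem[Bro76]{Bro} E. M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. 17 (1976).

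\bibitem[CGTW26]{CGTW} H. Cao, X. Guo, W. Tang and G. Wang, \emph{Sample complexity of transfer learning: an optimal transport approach}, arXiv:2605.20545.

\bibitem[CRLVP20]{CRLVP} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e, \emph{Faster Wasserstein distance estimation with the Sinkhorn divergence}, NeurIPS (2020), arXiv:2006.08172.

\bibitem[DNP22]{DNP} V. Divol, J. Niles-Weed and A.-A. Pooladian, \emph{Optimal transport map estimation in general function spaces}, arXiv:2212.03722.

\bibitem[EN22]{EN} S. Eckstein and M. Nutz, \emph{Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm}, SIAM J. Math. Anal. 54 (2022).

\bibitem[FG15]{FG} N. Fournier and A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields 162 (2015).

\bibitem[HR21]{HR} J.-C. H\"utter and P. Rigollet, \emph{Minimax estimation of smooth optimal transport maps}, Ann. Statist. 49 (2021).

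\bibitem[Kim26]{Kim} J. Kim, \emph{The stability of Wasserstein shadow projection and its application to transfer learning}, arXiv:2604.17711.

\bibitem[KT61]{KT} A. N. Kolmogorov and V. M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces}, Amer. Math. Soc. Transl. (2) 17 (1961).

\bibitem[MBNW24]{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, \emph{Plugin estimation of smooth optimal transport maps}, Ann. Statist. 52 (2024).

\bibitem[NR22]{NR} J. Niles-Weed and P. Rigollet, \emph{Estimation of Wasserstein distances in the spiked transport model}, Bernoulli 28 (2022).

\bibitem[RW19]{RW} P. Rigollet and J. Weed, \emph{Uncoupled isotonic regression via minimum Wasserstein deconvolution}, Inf. Inference 8 (2019).

\bibitem[SS22]{SS} M. Slawski and B. Sen, \emph{Permuted and unlinked monotone regression in $\R^d$: an approach based on mixture modeling and optimal transport}, arXiv:2201.03528.

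\bibitem[THG17]{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017).

\bibitem[Tsy09]{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem[VV22]{VV} A. Vacher and F.-X. Vialard, \emph{Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation}, NeurIPS (2022).

\bibitem[Whi35]{Whi} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935).

\end{thebibliography}

\appendix
\section{A long curve without short cuts}\label{app:curve}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
If $d=2$, take a segment of length $1/\eta$. If $d\ge3$, we work in a plane inside $\R^{d-1}$. For $1<\delta<2$, the metric space $([0,1],|\cdot|^{1/\delta})$ has a bi-Lipschitz embedding in the plane, given by a von Koch curve \cite{Ass}. After rescaling, we obtain $\Gamma:[0,\eta^{-\delta}]\to\R^2$ with $\Gamma(0)=0$ and
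\[
\|\Gamma(s)-\Gamma(\tilde s)\|\asymp|s-\tilde s|^{1/\delta}.
\]
For each integer $j\in[0,\eta^{-\delta}]$, let $y_j$ be a point of $\Z^2$ nearest to $\Gamma(j)$. Join consecutive points by lattice paths of bounded length. Their union is a connected graph contained in a ball of radius $C/\eta$.

Each vertex $y$ is within bounded graph distance of some $y_{j(y)}$. For distinct vertices, this gives $|j(y)-j(\tilde y)|\le C\|y-\tilde y\|^\delta$, so their graph distance is at most $C\|y-\tilde y\|^2$. The same inequality shows that $j(y)$ changes by at most $C$ along an edge. Hence a shortest path in the graph from the first to the last point $y_j$ has at least $c\eta^{-\delta}$ edges.

This path is self-avoiding, and arc length along it equals graph distance. It therefore satisfies the required lower bound on distances between vertices. The bound extends to all its points, since nonadjacent edges are at distance at least $1$. Replace each corner by a quarter circle of radius $1/4$. No point moves by more than $1/4$, and distances and arc lengths change by bounded factors. The arc length parametrization of the resulting curve has all the stated properties.
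\end{proof}

\end{document}
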